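# Smooth Extremum Seeking Schemes Almost Never Settle at the Extremum Faster Than 1/t

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an extremum seeking control (ESC) loop can come to rest if it must stop exactly at the extremum. We consider single input single output nonlinear plants with stable equilibria and a nondegenerate maximum, and smooth finite-dimensional schemes that are time-invariant or time-periodic. For almost every location of the extremum and almost every initial state, we prove that a loop whose state settles at the extremum does so no faster than $1/t$, and that its reference cannot converge exponentially. This holds in every controller dimension, even if the location is the only unknown. The bound is sharp: for every such plant, a time-invariant polynomial scheme attains it from an open set of initial states. The reference alone can be given any polynomial rate if the transfer function of the plant at the extremum is zero, or if the linearization there is known. We also analyze a gradient-gated scheme of Bhattacharjee and Subbarao. With a linear amplitude law and a small gain, it misses the extremum from almost every initial state. With a quadratic law, it locally attains the $1/t$ limit, provided that the same transfer function is zero and an explicit gain inequality holds.

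## 1. Introduction

Extremum seeking control (ESC) tunes the reference of an unknown plant so as to maximize its steady-state output. The classical scheme, analyzed by Krstic and Wang [1], probes the plant with a sinusoid and therefore keeps oscillating. Tan et al. [2] let the probing amplitude decay. Wang et al. [3] drove the amplitude by the measured output, but Atta and Guay [4] showed that their loop has a manifold of equilibria and can stop away from the extremum. Bhattacharjee and Subbarao [5] gated the decay by a gradient measure $\xi$, using the law $\dot a=-\lambda g(a)e^{-\gamma|\xi|}$. They obtained practical convergence and noted that the final error need not be zero [5, Remark 3].

Exact convergence has been obtained by other means. Haring and Johansen [6] achieve it asymptotically for general plants with tuning parameters that decay in time. Grushkovskaya et al. [7] achieve it exponentially when the optimal value is known, using vector fields that are not Lipschitz in the output. Yilmaz et al. [8] achieve it exponentially without that knowledge, using a demodulation gain that grows without bound.

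**Motivation:** The second scheme in [5] has constant gains, and every one of its states can come to rest. Its residual error might be a defect of the particular gate, to be removed by a better gate or by more filter states. This raises the question: *how fast can any loop of this kind come to rest without missing the extremum?*

The closest results that we know are qualitative. The analysis in [4] concerns one architecture. Sontag et al. [9] and Brivadis et al. [10] give obstructions to output feedback stabilization at an unobservable point. We know of no rate bound valid for all smooth schemes. Linearization does not supply one, because solutions can converge exponentially to a continuum of equilibria.

**Contribution:** We answer the question for finite-dimensional schemes that are time-invariant or time-periodic and regular at their limit. This class contains all such $C^2$ schemes, as well as the gated scheme with $g\in C^2$.

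- Outside a null set of initial states and extremum locations, the state cannot settle at the extremum faster than $1/t$ (Theorem 1).
- A polynomial scheme locally attains this rate for every plant satisfying the assumptions of [1, 5]. Under an additional condition on the plant, or with knowledge of its linearization, the reference converges at any prescribed polynomial rate (Theorem 2 and Remark 3).
- For small gain, the gated scheme with $g(a)=a$ almost never converges to the extremum. On a class of plants containing the examples of [5], the choice $g(a)=a^2$ with suitable gains gives local exact convergence at the optimal rate (Theorem 3).

**Organization:** Section 2 defines the plants and schemes. Section 3 states the results, Section 4 works through two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries and problem formulation

We write the plant, with its stabilizing inner feedback already applied, as
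$$\dot x=F(x,\theta-p),\qquad y=h(x). \tag{1}$$
Here $x\in\mathbb R^{n_x}$, the reference $\theta$ and the output $y$ are scalar, and $F,h$ are smooth. The unknown constant $p$ shifts the extremum. We use the following assumptions from Krstic and Wang [1], which are also made in [5].

**Assumption 1.** The zeros of $F$ form the graph $x=l(\theta)$ of a smooth map $l$.

**Assumption 2.** Each $l(\theta)$ is a locally exponentially stable equilibrium of $\dot x=F(x,\theta)$.

**Assumption 3.** The objective $J=h\circ l$ satisfies $J'(\theta^\star)=0$ and $J''(\theta^\star)<0$ at some $\theta^\star$.

Put $x^\star=l(\theta^\star)$, $J^\star=J(\theta^\star)$ and $\theta_p^\star=\theta^\star+p$. Let $(A_\theta,B_\theta,C_\theta)$ be the linearization of $(F,h)$ at $(l(\theta),\theta)$, and drop the subscript at $\theta^\star$. Then $A_\theta$ is Hurwitz, and
$$Al'(\theta^\star)+B=0,\qquad Cl'(\theta^\star)=J'(\theta^\star)=0. \tag{2}$$
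We also define
$$W(s,\theta)=C_\theta(sI-A_\theta)^{-1}B_\theta,\qquad \mu=\int_0^\infty|Ce^{At}l'(\theta^\star)|\,dt .$$
By (2), $\mu=0$ if and only if $W(\cdot,\theta^\star)\equiv0$. This holds, for example, when a static objective is placed between stable linear systems.

A *scheme* is a controller
$$\dot z=G(t,z,y),\qquad \theta=H(t,z),\qquad z\in\mathbb R^{n_z}. \tag{3}$$
The maps $G,H$ are continuous and $T$-periodic in $t$, with $T>0$ arbitrary in the time-invariant case. The map $G$ is locally Lipschitz in $(z,y)$, uniformly in $t$, and $H$ has continuous first and second derivatives in $z$. The scheme may depend on $F$ and $h$, but not on $p$.

**Definition 1.** An *optimal rest motion* is a $T$-periodic function $z^\circ$ with
$$\dot z^\circ=G(t,z^\circ,J^\star),\qquad H(t,z^\circ(t))\equiv\theta_p^\star .$$
It is *regular* if there is a continuous periodic matrix $D(t)$ such that the map $(z,y)\mapsto G(t,z,y)-D(t)(z,y)$ has Lipschitz constant $O(r)$ on the ball of radius $r$ about $(z^\circ(t),J^\star)$, as $r\to0$ and uniformly in $t$. A solution of (1), (3) *settles at the extremum* if, for some regular optimal rest motion,
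$$d(t):=|x(t)-x^\star|+|z(t)-z^\circ(t)|\longrightarrow0 .$$

Regularity is automatic when $G$ has continuous first and second derivatives in $(z,y)$. The rest motion may depend on the solution, and it need not be isolated or stable.

Scheme-2 of Bhattacharjee and Subbarao [5] is
$$\begin{aligned}
\theta&=\hat\theta+a\sin\omega t, & \dot{\hat\theta}&=k\xi,\\
\dot\xi&=-\omega_l\xi+\omega_l(y-\eta)\sin\omega t,\quad & \dot\eta&=\omega_h(y-\eta),\\
\dot a&=-\lambda g(a)e^{-\gamma|\xi|},
\end{aligned}\tag{4}$$
with positive parameters. We take $g\in C^2(\mathbb R)$ with $g(0)=0$ and $g(a)>0$ for $a>0$. The point $(\hat\theta,\xi,\eta,a)=(\theta_p^\star,0,J^\star,0)$ is an optimal rest motion. It is regular because the only nonsmooth term, $g(a)(e^{-\gamma|\xi|}-1)$, is a product of two locally Lipschitz functions that vanish there.

## 3. Main results

**Theorem 1.** *Consider the plant (1) under Assumptions 1–3 and any scheme (3). For Lebesgue almost every $(p,x(0),z(0))$, the following holds. If the solution settles at the extremum, then there is $c>0$ such that, for all sufficiently large integers $n$, $\theta(nT)\ne\theta_p^\star$ and*
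$$\int_0^{nT}d(t)\,dt\ \ge\ c\,\ln\frac{n}{|\theta(nT)-\theta_p^\star|}. \tag{5}$$
*In particular, for these solutions:*

*(i) $\int_0^\infty d(t)\,dt=\infty$ and $\limsup_{t\to\infty}t\,d(t)>0$;*

*(ii) $\theta(t)$ does not converge to $\theta_p^\star$ exponentially;*

*(iii) if $d(t)=O(1/t)$, then $|\theta(nT)-\theta_p^\star|\ge n^{-m}$ for some $m$ and all large $n$.*

**Proof.** See Appendix A.

**Remark 1.** By (2), a small shift of the extremum is invisible to a loop at rest, to first order. The closed loop therefore has a neutral direction transverse to the set $\{\theta=\theta_p^\star\}$. Bringing a positive volume of solutions to that set requires compressing this direction. Only nonlinear terms can do so, and their strength is $O(d(t))$.

**Remark 2.** The exponentially convergent designs in [7, 8] are not regular at their limits. Theorem 1 shows that this cannot be avoided by any periodic finite-dimensional design whose state comes to rest. The theorem says nothing about hybrid schemes or about schemes whose state does not converge to a $T$-periodic motion.

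To show that (5) is sharp, fix an integer $m\ge1$ and consider the time-invariant polynomial scheme
$$\begin{aligned}
\theta&=\hat\theta+b^{m-1}v_1, & \dot{\hat\theta}&=\omega\delta K\xi_m,\\
\dot\xi_i&=\omega\delta(\xi_{i-1}-b\xi_i)\quad(1\le i\le m),\quad & \xi_0&:=(y-\eta)v_1,\\
\dot\eta&=\omega\delta b(y-\eta), & \dot b&=-\omega\delta\epsilon b^2,\\
\dot v_1&=\omega b(v_2-\delta\epsilon v_1), & \dot v_2&=-\omega b(v_1+\delta\epsilon v_2).
\end{aligned}\tag{6}$$
Its probing frequency decays, as in Haring and Johansen [6]. On the resulting logarithmic clock, each leaky integrator has a gain proportional to $1/b$. The chain thus supplies the growing demodulation gain of Yilmaz et al. [8] without any division.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $m=1$ or $\mu=0$. Choose $K>0$ so that*
$$s(s+1)^m+\tfrac12K|J''(\theta^\star)| \tag{7}$$
*is Hurwitz. (Every $K>0$ works if $m=1$, and every small $K>0$ works otherwise.) There is $\varepsilon_0>0$ such that, for all $\omega,\delta,\epsilon,b_0\in(0,\varepsilon_0)$, every solution of (1), (6) starting in some neighborhood of*
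$$(x,\hat\theta,\xi,\eta,v_1,v_2,b)=(x^\star,\theta_p^\star,0,J^\star,0,b_0,b_0)$$
*settles at the extremum, with*
$$d(t)=O(1/t),\qquad |\theta(t)-\theta_p^\star|+|x(t)-x^\star|=O(t^{-m}). \tag{8}$$

**Proof.** See Appendix B.

Changing $p$ only translates $\hat\theta$, so (8) holds on an open set of $(p,x(0),z(0))$. Hence $1/t$ is the exact limit for every plant under Assumptions 1–3.

**Remark 3.** The condition $\mu=0$ can be dropped if $(A,B,C)$ is known. Add the state $\dot{\hat x}=A\hat x+B\theta$ to the controller, and use $y-C\hat x$ in place of $y$. By (2), the pair $(x,\hat x-l'(\theta^\star)p)$ with this output is a plant of the form (1). It has the same objective, and its transfer function at $\theta^\star$ is zero. Thus (8) is attainable for every plant and every $m$, and Theorem 1(iii) is sharp too. For $m\ge2$ the excitation amplitude is integrable, so the slow motion required by Theorem 1 need not be seen by the plant.

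We now return to the gated scheme (4), with $p=0$. Define
$$\rho=-\frac k2\operatorname{Re}\left[\frac{i\omega}{i\omega+\omega_h}\,\frac{\partial W}{\partial\theta}(i\omega,\theta^\star)\right]. \tag{9}$$

**Theorem 3.** *Consider (1), (4) under Assumptions 1–3, with $a(0)>0$.*

*(a) If $g'(0)>0$ and $2k\mu<1$, then the initial states from which $(x,\hat\theta)\to(x^\star,\theta^\star)$ form a set of measure zero.*

*(b) If $g'(0)=0$, $\mu=0$ and $\rho>0$, then every solution starting sufficiently near $(x^\star,\theta^\star,0,J^\star,0)$ converges to that point. If in addition $g(a)=a^2$ and $\rho>\lambda$, then $d(t)=O(1/t)$.*

**Proof.** See Appendix C.

**Remark 4.** When $\mu=0$ and $\rho>0$, local exactness is decided by $g'(0)$ alone, whatever the gate parameter $\gamma$. No further separation of time scales is needed. The tuning in [5] makes $\omega$, $\omega_h/\omega$, $k$ and $\lambda/k$ small. Since $W(0,\theta)=J'(\theta)$, it gives $2k\mu<1$ and $\rho\approx k|J''(\theta^\star)|/2>\lambda$. Trollberg and Jacobsen [11] use a related frequency-response analysis for the stationary solutions of the classical loop.

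## 4. Illustrative examples

**Example-1:** The first plant in [5] consists of the filter $(3s+4)/(s+2)^2$ followed by
$$J(\theta)=-\theta^4+\tfrac8{15}\theta^3+\tfrac56\theta^2+10 .$$
Hence $W(s,\theta)=J'(\theta)(3s+4)/(s+2)^2$ and $\mu=0$. At the global maximizer $\theta^\star\approx0.87577$ we have $J''(\theta^\star)\approx-4.735$. The tuning used there for scheme-2 amounts to $\omega=0.1$, $k=\omega_h=0.03$, $\omega_l=0.01$, $\lambda=0.001$ and $g(a)=a$.

The reported final error is within about $0.035\%$. By Theorem 3(a), no retuning makes the convergence exact on a set of initial states of positive measure. On the other hand, (9) gives $\rho\approx0.066>\lambda$. Replacing $g(a)=a$ with $g(a)=a^2$, and changing nothing else, gives local exact convergence at the rate $1/t$.

**Example-2:** Theorem 1 also holds for static maps $y=J(\theta-p)$, with the same proof after deleting $x$. Take $y=-(\theta-p)^2$. The scheme $\dot\theta=-y$ settles like $1/t$ from every $\theta(0)<p$. The scheme $\ddot\theta=-y$ has the faster solution $\theta=p+6/(1+t)^2$. Thus "almost every" cannot be replaced by "every".

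## 5. Summary, conclusions, and future work

For regular periodic finite-dimensional schemes, $1/t$ is the fastest rate at which the whole loop can settle at the extremum, apart from a null set of initial states and extremum locations. The residual error in [5] is therefore the price of settling exponentially, and no regular gate or additional filter can remove it while keeping that speed. Under the conditions of Theorem 3(b), a quadratic amplitude law removes the error at the best possible rate.

Our positive results are local and assume noise-free measurements. It also remains open whether (5) is sharp for slower states. When $d(t)=O(t^{-\beta})$ with $0<\beta<1$, it leaves room for reference errors as small as $\exp(-ct^{1-\beta})$.

## Appendix A. Proof of Theorem 1

We first prove a statement about maps. The graph transform used below is classical [12], and the final covering step is the one used in saddle-avoidance results [13]. We also use two facts from [14]. Locally Lipschitz maps are differentiable almost everywhere. An injective locally Lipschitz map $\phi$ between spaces of equal dimension satisfies $\operatorname{vol}\phi(X)=\int_X|\det D\phi|$ for measurable $X$.

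Let $P$ be a homeomorphism between open subsets of $\mathbb R^N$, with $P$ and $P^{-1}$ locally Lipschitz, and let $\sigma\in C^1(\mathbb R^N)$. Let $Q$ consist of the fixed points $q$ at which $\sigma(q)=0$, $DP(q)$ exists, and the following hold.

- **(Q1)** For some integer $L\ge1$ and all $r\le1/L$, the map $P-DP(q)$ has Lipschitz constant at most $Lr$ on the ball of radius $r$ about $q$.
- **(Q2)** Some vector $\bar w$ satisfies $DP(q)\bar w=\bar w$ and $D\sigma(q)\bar w\ne0$.

**Proposition 1.** *For almost every $w$ whose orbit $w_j=P^j(w)$ converges to a point $q\in Q$, there is $c>0$ such that, for all large $n$, $\sigma(w_n)\ne0$ and*
$$I_n:=\sum_{j<n}|w_j-q|\ \ge\ c\ln\frac n{|\sigma(w_n)|}.$$

**Proof.** *Step 1: Local coordinates.* Let $Q_{\ell,L}$ be the set of $q\in Q$ for which (Q1) holds with $L$ and $DP(q)$ has exactly $\ell$ eigenvalues of modulus less than one, counted with multiplicity. Fix $q_0\in Q_{\ell,L}$.

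Write $w-q_0=(u,\zeta)$, where $\zeta\in\mathbb R^\ell$ is the component in the stable subspace of $DP(q_0)$ and $u$ is the component in the complementary spectral subspace. If $\ell=0$, omit $\zeta$. Choose Euclidean norms in which $DP(q_0)=\operatorname{diag}(M_u,M_\zeta)$ satisfies
$$\|M_\zeta\|<1,\qquad \|M_\zeta\|\,\|M_u^{-1}\|<1 .$$
Changing norms affects only constants.

By (Q2), we may assume $\partial\sigma/\partial u_1(q_0)\ne0$. Hence there are $\varepsilon,c_0>0$ and an open ball $V$ about $q_0$ such that
$$|\sigma(w)-\sigma(w')|\ge c_0|u-u'| \tag{A.1}$$
whenever $w,w'\in V$, $u-u'$ is parallel to the first axis, and $|\zeta-\zeta'|\le\varepsilon|u-u'|$.

Let $\mathcal S$ be the set of linear maps $S:u\mapsto\zeta$ with $\|S\|\le\varepsilon$. For a block matrix $M$ near $DP(q_0)$, put
$$\Gamma(M,S)=(M_{21}+M_{22}S)(M_{11}+M_{12}S)^{-1},\qquad \Delta(M,S)=|\det(M_{11}+M_{12}S)| .$$
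Thus $M$ maps the graph of $S$ bijectively onto the graph of $\Gamma(M,S)$. At $M=DP(q_0)$, the map $\Gamma(M,\cdot)$ is a linear contraction. So there are $\kappa<1$ and a small closed ball $\mathcal M$ about $DP(q_0)$ with these properties:

- For $M\in\mathcal M$, $\Gamma(M,\cdot)$ is a $\kappa$-contraction of $\mathcal S$ into itself.
- $\Gamma$ and $\ln\Delta$ are Lipschitz on $\mathcal M\times\mathcal S$.
- $\|M_{22}-SM_{12}\|<1$ on $\mathcal M\times\mathcal S$.

Shrink $V$ until its diameter in the original norm is below $1/L$ and the Lipschitz constant of $P-DP(q_0)$ on $V$ is below the radius of $\mathcal M$. Then $DP\in\mathcal M$ wherever it exists in $V$. Moreover, for $w,w'\in V$ we have $P(w)-P(w')=M(w-w')$ for some $M\in\mathcal M$, obtained as a rank-one correction of $DP(q_0)$.

For $q\in Q_{\ell,L}\cap V$, put $M=DP(q)$ and let $S_q$ be the fixed point of $\Gamma(M,\cdot)$. In the coordinates $(u,\zeta-S_qu)$, the matrix $M$ is block triangular, with diagonal blocks $M_{11}+M_{12}S_q$ and $M_{22}-S_qM_{12}$. The second block accounts for all $\ell$ eigenvalues of modulus less than one. Therefore
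$$\Delta(DP(q),S_q)\ge1. \tag{A.2}$$

*Step 2: A volume bound.* Preimages of null sets under $P$ are null. We may therefore discard every $w$ whose orbit meets a point where $P$ is not differentiable. Let $\Omega_n=\{w:w_0,\dots,w_n\in V\}$, and define
$$S_0=0,\qquad S_{j+1}=\Gamma(DP(w_j),S_j),\qquad \Lambda_n(w)=\prod_{j<n}\Delta(DP(w_j),S_j).$$

Fix $\zeta$. On the corresponding slice of $\Omega_n$, let $\phi(u)$ be the $u$-component of $w_n$. By the chain rule, $|\det D\phi|=\Lambda_n$ almost everywhere on almost every slice.

The difference of two distinct points in a slice lies in the graph of $0$. By Step 1, the difference of their $n$th images is a nonzero vector in the graph of some $S\in\mathcal S$. Hence $\phi$ is injective. By (A.1), the image under $\phi$ of $\{|\sigma(w_n)|\le r\}$ meets each line parallel to the first axis in a set of diameter at most $2r/c_0$. This image also lies in the projection of $V$. The area formula and Fubini's theorem give
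$$\int_{\{w\in\Omega_n:\ |\sigma(w_n)|\le r\}}\Lambda_n(w)\,dw\le c_1r, \tag{A.3}$$
with $c_1$ independent of $n$ and $r$.

*Step 3: Contraction along convergent orbits.* Let $E$ be the set of $w$ whose orbit stays in $V$ and converges to some $q\in Q_{\ell,L}\cap V$. Put $d_j=|w_j-q|$. By (Q1), $\|DP(w_j)-DP(q)\|=O(d_j)$, uniformly on $E$. Hence
$$\|S_{j+1}-S_q\|\le\kappa\|S_j-S_q\|+O(d_j),$$
and $\sum_{j<n}\|S_j-S_q\|=O(1+I_n)$. Since $\ln\Delta$ is Lipschitz, (A.2) gives a constant $c_2>0$ such that
$$\Lambda_n(w)\ge e^{-c_2(1+I_n)}\qquad(w\in E).$$
Thus every $w\in E$ with $I_n\le I$ and $|\sigma(w_n)|\le r$ lies in the measurable set
$$X(n,I,r)=\{w\in\Omega_n:\ \Lambda_n(w)\ge e^{-c_2(1+I)},\ |\sigma(w_n)|\le r\}.$$
By (A.3),
$$\operatorname{vol}X(n,I,r)\le c_3e^{c_2I}r. \tag{A.4}$$

*Step 4: Almost-everywhere bounds.* By (A.4), the volumes of $X(n,i,n^{-2}e^{-(c_2+1)i})$ are summable over integers $n,i\ge1$. Apply the Borel–Cantelli lemma and take $i=\lfloor I_n\rfloor+1$. For almost every $w\in E$ and all large $n$,
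$$|\sigma(w_n)|\ge n^{-2}e^{-(c_2+1)(I_n+1)}. \tag{A.5}$$

Next put $\beta_n=(\ln n)/(2c_2)$, and suppose that $w\in E$ has $I_n\le\beta_n$. At least $n/2$ of the indices $j<n$ satisfy $d_j\le2\beta_n/n$. Since $\sigma(q)=0$, these indices satisfy $|\sigma(w_j)|\le c_4\beta_n/n$. So $w$ belongs to at least half of the $n$ sets
$$X(j,\beta_n,c_4\beta_n/n),\qquad 0\le j<n .$$
By (A.4), each has volume $O(n^{-1/2}\ln n)$. By Markov's inequality, so does the set of points belonging to at least half of them.

These bounds are summable over $n=2,4,8,\dots$. The Borel–Cantelli lemma and the monotonicity of $I_n$ give
$$\liminf_{n\to\infty}\frac{I_n}{\ln n}\ge\frac1{2c_2} \tag{A.6}$$
for almost every $w\in E$. Together, (A.5) and (A.6) prove the claim on $E$.

*Step 5: Covering.* There are countably many sets $Q_{\ell,L}$, and each is covered by countably many of its balls $V$. Every orbit converging to a point of $Q$ eventually enters one of the corresponding sets $E$. The preimages of the exceptional sets under all iterates of $P$ have a null union. Finally, a finite shift of the index only changes $c$. ∎

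**Proof of Theorem 1.** Adjoin $\dot p=0$ to the closed loop and put $w=(x,z,p)$. Let $P$ be the time-$T$ map. It is a homeomorphism between open sets, and both $P$ and $P^{-1}$ are locally Lipschitz. Put
$$\sigma(w)=H(0,z)-p-\theta^\star .$$

A regular optimal rest motion gives a periodic solution $w^\circ=(x^\star,z^\circ,p)$. The point $q=w^\circ(0)$ is fixed by $P$, and $\sigma(q)=0$. We check that $q\in Q$.

Let $\mathcal A(t)$ be the linearization of the closed loop along $w^\circ$. Two solutions starting within $r$ of $q$ remain within $O(r)$ of $w^\circ$ on $[0,T]$. By regularity, their difference $\tilde w$ satisfies
$$\dot{\tilde w}=\mathcal A(t)\tilde w+O(r|\tilde w|).$$
Gronwall's inequality gives (Q1), with $DP(q)$ equal to the monodromy matrix of $\mathcal A$.

Take $\bar w=(-l'(\theta^\star),0,1)$, and let $D_y(t)$ be the last column of $D(t)$. By (2),
$$\mathcal A(t)\bar w=\big(-Al'(\theta^\star)-B,\ -D_y(t)Cl'(\theta^\star),\ 0\big)=0 .$$
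Hence $DP(q)\bar w=\bar w$. Also $D\sigma(q)\bar w=-1$, so (Q2) holds.

Now apply Proposition 1, noting that $\sigma(w_n)=\theta(nT)-\theta_p^\star$. For large $j$, Gronwall's inequality in reverse time bounds $d(jT)$ by a constant multiple of $d(t)$ for all $t\in[jT,(j+1)T]$. Thus $I_n=O(1+\int_0^{nT}d)$, and (5) follows after decreasing $c$.

For large $n$, (5) gives $\int_0^{nT}d\ge c\ln n$, which proves (i). Since $d\to0$, the integral is $o(n)$, which proves (ii). If $d=O(1/t)$, the integral is $O(\ln n)$, which proves (iii). ∎

## Appendix B. Proof of Theorem 2

By translating $\hat\theta$, we may take $p=0$. Write $b_0=b(0)$. The last three equations of (6) give
$$b=\frac{b_0}{1+\omega\delta\epsilon b_0t},\qquad v_1=Rb\sin\tau,\qquad \dot\tau=\omega b,$$
where $R=|v(0)|/b_0$. Following the rescaling idea of [8], put
$$\hat\theta=\theta^\star+b^m\vartheta,\quad \xi_i=b^{2m+1-i}\chi_i,\quad \eta=J^\star+b^{2m}\nu,\quad y=J^\star+b^{2m}Y .$$
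Then $\chi_0=(Y-\nu)R\sin\tau$, and
$$\begin{aligned}
d\vartheta/d\tau&=\delta\,(m\epsilon\vartheta+K\chi_m),\\
d\chi_i/d\tau&=\delta\,\big(\chi_{i-1}-\chi_i+(2m+1-i)\epsilon\chi_i\big),\\
d\nu/d\tau&=\delta\,\big(Y-(1-2m\epsilon)\nu\big).
\end{aligned}\tag{B.1}$$

Let $Z=(\vartheta,\chi_1,\dots,\chi_m)$ and $\tilde x=x-l(\theta)$. Consider initial states with
$$0<b_0<\varepsilon_0,\qquad |Z(0)|,\ |\nu(0)|,\ |R-1|<\varepsilon_0,\qquad |\tilde x(0)|<b_0^{2m+1}.$$
They form an open set containing the points in the theorem. Put $\bar\nu=4(5|J''(\theta^\star)|+1)$, and work on the maximal interval on which
$$|Z|\le1,\qquad|\nu|\le\bar\nu,\qquad|\tilde x|\le b^{m+1}. \tag{B.2}$$
The constants in $O(\cdot)$ below depend only on the plant, $m$ and $K$.

*The plant.* Under (B.2), $\theta-\theta^\star=O(b^m)$ and $\dot\theta=O(\omega b^{m+1})$. Hence
$$\dot{\tilde x}=A\tilde x-l'(\theta^\star)\dot\theta+O(b^{2m+1}).$$
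Choose $\alpha>0$ with $\|e^{At}\|=O(e^{-2\alpha t})$. Since $|\dot b|/b\le\varepsilon_0^4$, for small $\varepsilon_0$ we have $b(t')^j\le e^{\alpha(t-t')}b(t)^j$ whenever $t'\le t$ and $0\le j\le2m+1$. Variation of constants gives
$$\tilde x=O(\omega b^{m+1}+b^{2m+1}). \tag{B.3}$$

If $\mu=0$, the forcing $l'(\theta^\star)\dot\theta$ does not contribute to $C\tilde x$, so $C\tilde x=O(b^{2m+1})$. If $m=1$, we use (B.3) directly. In both cases $C\tilde x=O(\varepsilon_0b^{2m})$. Since $y=J(\theta)+C\tilde x+O(b^{2m+1})$, we obtain
$$Y=\tfrac12J''(\theta^\star)(\vartheta+\sin\tau)^2+O(\varepsilon_0). \tag{B.4}$$

*The high-pass filter.* For small $\varepsilon_0$, we have $|Y|\le\bar\nu/4$ and $1-2m\epsilon\ge1/2$. The last equation in (B.1) then gives $|\nu|\le\bar\nu/2$.

*The optimizer.* The mean over $\tau$ of $[\tfrac12J''(\theta^\star)(\vartheta+\sin\tau)^2-\nu]\sin\tau$ is $\tfrac12J''(\theta^\star)\vartheta$. Therefore
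$$dZ/d\tau=\delta\big(M_0Z+\Xi(\tau,\vartheta,\nu)+O(\varepsilon_0)\big),$$
where $M_0$ has characteristic polynomial (7), and $\Xi$ is smooth and periodic in $\tau$ with zero mean. Put
$$\bar Z=Z-\delta\int_0^\tau\Xi(\tau',\vartheta,\nu)\,d\tau',$$
with $\vartheta,\nu$ held fixed in the integral. Since $d\vartheta/d\tau$ and $d\nu/d\tau$ are $O(\delta)$, we get $d\bar Z/d\tau=\delta(M_0\bar Z+O(\varepsilon_0))$. As $M_0$ is Hurwitz, $Z=O(\varepsilon_0)$.

For small $\varepsilon_0$, all three bounds in (B.2) thus improve by a factor of two, so they hold for all $t\ge0$. Undoing the scaling and using $b=O(1/t)$ proves (8). ∎

## Appendix C. Proof of Theorem 3

In this appendix, put
$$\tilde\theta=\hat\theta-\theta^\star,\qquad \tilde x=x-l(\hat\theta),\qquad e=\eta-J(\hat\theta),\qquad Z=(\tilde x,\xi,e).$$
The right-hand side of the $Z$ equation is smooth and vanishes at $(Z,a)=0$ for every $\tilde\theta$. Near the extremum, therefore,
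$$\dot Z=M(t,\tilde\theta)Z+aN(t,\tilde\theta)+O(|Z|^2+a^2),\qquad\dot{\tilde\theta}=k\xi. \tag{C.1}$$
The linear part is
$$\begin{aligned}
\dot{\tilde x}&=A_{\hat\theta}\tilde x-kl'(\hat\theta)\xi+aB_{\hat\theta}\sin\omega t,\\
\dot\xi&=-\omega_l\xi+\omega_l(C_{\hat\theta}\tilde x-e)\sin\omega t,\\
\dot e&=\omega_h(C_{\hat\theta}\tilde x-e)-kJ'(\hat\theta)\xi .
\end{aligned}\tag{C.2}$$

We first show that $\dot Z=M(t,0)Z$ is exponentially stable when $2k\mu<1$. Measure signals in the norm $\sup_{0\le t'\le t}e^{\alpha t'}|\cdot|$. As $\alpha\to0$, the convolution bounds on the gains along
$$\xi\ \mapsto\ C\tilde x\ \mapsto\ C\tilde x-e\ \mapsto\ \xi$$
tend to $k\mu$, $2$ and $1$. Their product is below one for small $\alpha>0$. This bounds the weighted norm of $\xi$, and then of $Z$, by a multiple of $|Z(0)|$ independent of $t$. The stability is uniform by periodicity, so it persists under uniformly small perturbations of the matrix.

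**Part (a).** Suppose that $(x,\hat\theta)\to(x^\star,\theta^\star)$. Then $y\to J^\star$, so $\eta\to J^\star$ and $\xi\to0$. It follows that $a\to0$ and $\dot a/a\to-\lambda g'(0)<0$. Thus $a$ decays exponentially.

Equation (C.1) now reads $\dot Z=(M(t,0)+o(1))Z+O(a)$, so $Z$ decays exponentially. So does $\tilde\theta(t)=-k\int_t^\infty\xi$. The solution therefore settles at the extremum with $\int_0^\infty d<\infty$.

By Theorem 1 and Fubini's theorem, such initial states form a null set for almost every $p$. The sets for different $p$ are translates of one another, so the set for $p=0$ is null.

**Part (b).** *The frozen response.* For small fixed $\tilde\theta$, let $\Pi(t,\tilde\theta)=(\Pi_x,\Pi_\xi,\Pi_e)$ be the unique periodic solution of $\partial_t\Pi=M\Pi+N$. It is smooth in $\tilde\theta$. Let $\Phi(\tilde\theta)$ be the mean of $k\Pi_\xi$.

Since $\mu=0$, the periodic solution at $\tilde\theta=0$ has $\Pi_\xi=\Pi_e=0$. Thus $\Pi_\xi=O(\tilde\theta)$. The slope $J'(\hat\theta)$ and the $L^1$ norm of $t\mapsto C_{\hat\theta}e^{A_{\hat\theta}t}l'(\hat\theta)$ are also $O(\tilde\theta)$. Hence (C.2) gives
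$$C_{\hat\theta}\Pi_x-\Pi_e=\operatorname{Im}\left[\frac{i\omega}{i\omega+\omega_h}W(i\omega,\hat\theta)e^{i\omega t}\right]+O(\tilde\theta^2).$$
Averaging the $\xi$ equation yields $\Phi(\tilde\theta)=-\rho\tilde\theta+O(\tilde\theta^2)$.

*Tracking the frozen response.* Fix $\rho'\in(0,\rho)$ and a small $r>0$. Let the initial values of $|Z|$, $|\tilde\theta|$ and $a$ be at most $r_0\ll r$. Work on the maximal interval on which $|Z|,|\tilde\theta|\le r$. The constants in (C.3) and (C.4) below are independent of $r_0$.

Since $g'(0)=0$, we have $\dot a=O(a^2)$. Thus $Z_1=Z-a\Pi(t,\tilde\theta)$ satisfies
$$\dot Z_1=(M(t,0)+O(r))Z_1+O(a^2).$$
Using $|\dot a|/a=O(r_0)$ in the variation of constants formula, we obtain, for some $\alpha>0$,
$$Z_1=O(r_0e^{-\alpha t}+a^2). \tag{C.3}$$

*The slow variable.* Put
$$\psi=\tilde\theta-a\int_0^t\big(k\Pi_\xi(t',\tilde\theta)-\Phi(\tilde\theta)\big)\,dt',$$
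with $\tilde\theta$ held fixed in the integral. The integral is periodic in $t$, so $\psi=\tilde\theta+O(a)$. Differentiation and (C.3) give
$$\dot\psi=a\Phi(\psi)+O(a^2+r_0e^{-\alpha t}).$$
For small $r$, we have $\psi\Phi(\psi)\le-\rho'\psi^2$. With $U(t)=\int_0^ta$, comparison yields
$$|\psi(t)|\le e^{-\rho'U(t)}|\psi(0)|+c\int_0^te^{-\rho'(U(t)-U(t'))}\big(a(t')^2+r_0e^{-\alpha t'}\big)\,dt'. \tag{C.4}$$
Since $a^2\le r_0\dot U$, the right-hand side is $O(r_0)$. Hence $|Z|,|\tilde\theta|=O(r_0)$, and for small $r_0$ the estimates hold for all time.

The gate $e^{-\gamma|\xi|}$ is bounded away from zero, so $a\to0$. Also $\dot a=O(a^2)$ bounds $a$ below by a positive multiple of $1/(1+t)$, so $U\to\infty$. Equations (C.3) and (C.4) now give $Z\to0$ and $\tilde\theta\to0$.

*The rate.* Let $g(a)=a^2$, and choose $\rho'\in(\lambda,\rho)$. The lower bound on the gate gives $a=O(1/t)$. The inequality $\dot a\ge-\lambda a^2$ gives
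$$a(t')\le a(t)e^{\lambda(U(t)-U(t'))}\qquad(t'\le t).$$
So the $a^2$ term in (C.4) is at most $c\,a(t)/(\rho'-\lambda)$. Since $U(t)=o(t)$, the other terms are $O(e^{-\rho'U(t)})$, and $e^{-\rho'U(t)}\le a(t)/a(0)$. Thus $\psi$, $\tilde\theta$ and $Z$ are all $O(a)$, and $d(t)=O(1/t)$. ∎
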